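# Infinitely Many Coexisting Stable Solutions in Fast-Switching Buck Converters Under Proportional Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Coexistence of stable solutions is studied in the exact switching model of the buck converter with proportional voltage mode control and negligible capacitor series resistance. For every power stage and conversion ratio, and with a suitably chosen gain, the number of coexisting stable periodic solutions grows at least like the square root of the switching frequency. For almost every conversion ratio and every sufficiently high switching frequency, there is an interval of gains in which saddle-node bifurcations are dense. A residual set of these gains gives *infinitely many* coexisting stable periodic solutions, and a set of positive measure gives a strange attractor. In all these cases, the nominal solution is stable with an arbitrarily large gain margin and is the only solution with the clock period.

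## I. INTRODUCTION

A buck converter with clock period $T$ is designed to operate on a $T$-periodic solution. Its stability is usually judged from the sampled-data poles of that solution. Fang [1] derived an exact closed-form condition for a pole to equal 1, which is the critical condition of saddle-node bifurcation (SNB). Its graphical form, the S-plot, helps a designer to prevent jumps and coexisting solutions. Conditions for period doubling and for Neimark-Sacker bifurcation are given in [2], [3].

These conditions concern $T$-periodic solutions, but a converter can also settle on other attractors. Subharmonics and chaos were reported in [4], [5], and coexisting attractors were found numerically in [6], [7]. In [8], periodic orbits of a converter without a latch were shown to accumulate on a sliding orbit. Infinitely many attracting periodic solutions are known at special parameter values of the piecewise linear border-collision normal form [9]. In the other direction, sufficient conditions for global stability are available [10]. Three questions remain:

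1) If the nominal solution passes the local tests with a wide margin, is the number of stable solutions *bounded*?
2) Can a *single* converter have *infinitely many* stable solutions?
3) When all periods are counted, do the SNBs occur only at *isolated* critical values of the gain?

The answers are no, yes, and no, already for the second-order converter with proportional voltage mode control (VMC). Fix any power stage $L,C,R$ with zero equivalent series resistance (ESR), and let $T$ be small enough. For every conversion ratio $D\in(0,1)$, a suitable gain gives at least $c\sqrt{RC/T}$ stable periodic solutions, where $c>0$ depends only on $D$ (Theorem 2). For $D$ in an open set of full measure, there is an interval of gains in which SNBs are dense and a residual set of gains gives infinitely many stable periodic solutions (Theorem 3). The nominal solution shows no sign of this (Theorem 1). A small ESR is also allowed. No earlier proof of Theorem 2 or 3 for a switching converter is known to the author.

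Three ideas are borrowed. First, weak damping turns the elliptic orbits of an area-preserving map into many attractors [11]. Second, the stable and unstable manifolds of a piecewise linear area-preserving map can coincide along segments [12]. Third, unfolding a quadratic homoclinic tangency of a dissipative saddle produces SNBs, infinitely many sinks (the Newhouse phenomenon), and strange attractors [13]–[18]. The main work here is to prove that the converter has such a tangency when only its physical parameters are varied. For this purpose, the return maps of large oscillations are derived in a closed-form limit, a homoclinic segment of the limit maps is found, and its bending in the exact model is computed.

Section II recalls the model and treats the nominal solution. Section III derives the return maps. Section IV counts stable subharmonic solutions. Sections V and VI construct the tangency, and Section VII concludes.

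## II. BRIEF REVIEW OF THE MODEL AND ITS NOMINAL SOLUTION

Let $v_s$, $v_r$, $v_o$ and $v_C$ be the source, reference, output and capacitor voltages. Let $R_c$ be the ESR and $\rho=R/(R+R_c)$. Continuous conduction is assumed. The switch closes at each clock instant. It opens for the rest of the cycle as soon as the ramp, of amplitude $V_m$, is at or above $k(v_r-v_o)$, where $k>0$ is the gain. Define

$$D=\frac{v_r}{v_s}\in(0,1),\quad a=1-D,\quad \nu=\frac{\rho T^2}{LC},\quad \varepsilon=\rho T\Big(\frac1{RC}+\frac{R_c}{L}\Big),\quad \theta=\frac{R_cC}{T},\quad m=\frac{V_m}{k\nu v_s} \tag{1}$$

Measure time in units of $T$, and let $\xi=(v_C-v_r)/(\nu v_s)$. The exact model is

$$\ddot\xi+\varepsilon\dot\xi+\nu\xi=u-D,\qquad z=\xi+\theta\dot\xi \tag{2}$$

In the cycle $[l,l+1)$, one has $u=1$ until the first time at which $z+m(t-l)\ge0$, and $u=0$ afterward. A cycle is called *empty*, *full* or *modulated* if its duty cycle is 0, 1, or in between. The loop gain is $G(sT)/m$, where $G(s)=(1+\theta s)/(s^2+\varepsilon s+\nu)$. Changing the gain $k$ changes only the normalized ramp slope $m$.

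A periodic solution is called *stable* if its sampled-data poles lie inside the unit circle. Let

$$A=\begin{bmatrix}0&1\\-\nu&-\varepsilon\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad H=\begin{bmatrix}1&\theta\end{bmatrix}$$

Between switchings, a perturbation of $(\xi,\dot\xi)$ evolves by $e^{At}$. At the turn-off in a modulated cycle, it is multiplied by

$$I-BH/\kappa,\qquad \kappa=m+\dot z(t^-),\qquad \det(I-BH/\kappa)=1-\theta/\kappa \tag{3}$$

**Uniqueness.** Let $m\ge1$, and let $\varepsilon,\nu>0$ and $\theta\ge0$ be small. Let $z_d$ be the periodic response to a pulse train of duty cycle $d$, and put $\Phi(d)=z_d(d)+md$. As in [1], the Fourier series of the pulse train gives

$$\Phi'(d)=m-\mathcal S(d),\qquad \mathcal S(d)=-\sum_{l=-\infty}^{\infty}G(j2\pi l)e^{j2\pi ld},\qquad 0<d<1 \tag{4}$$

Here $\mathcal S$ is the normalized S-plot, and $\mathcal S=m$ is the SNB condition of [1]. Since $G(j2\pi l)=\theta/(j2\pi l)+O(l^{-2})$ for $l\neq0$, one has $\mathcal S=-1/\nu+O(1)<0$. Also $\Phi(0)=-D/\nu<0<a/\nu+m=\Phi(1)$. Therefore $\Phi$ has exactly one root, and neither $d=0$ nor $d=1$ gives a solution.

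As $(\varepsilon,\nu,\theta)\to0$, $\dot z_d$ tends uniformly to a triangular wave of amplitude $d(1-d)/2\le1/8$. Thus $m+\dot z_d\ge3/4$, and the root of $\Phi$ gives an actual solution.

**Stability.** The monodromy matrix is similar to $e^A(I-BH/\kappa)$, with $\kappa\ge3/4$. Its determinant $e^{-\varepsilon}(1-\theta/\kappa)$ lies in $(0,1)$. Its trace $\operatorname{tr}e^A-He^AB/\kappa$ is positive, because $\operatorname{tr}e^A\to2$ and $He^AB\to1$. Finally,

$$1-\operatorname{tr}+\det=\det(I-e^A)+(He^AB-\theta e^{-\varepsilon})/\kappa>0$$

The Jury test gives the following theorem.

**Theorem 1:** *There is $c_0>0$ such that the following holds for $0<\varepsilon,\nu\le c_0$, $0\le\theta\le c_0$, $0<D<1$ and $m\ge1$. The S-plot is negative at every duty cycle, and the converter has exactly one $T$-periodic solution, which is stable.*

In particular, the gain can be raised by a factor of $m$ without loss of local stability. The gain margin is at least $m$.

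## III. CLOSED-FORM RETURN MAPS FOR LARGE OSCILLATIONS

In a large oscillation, long runs of empty and full cycles alternate, with a few modulated cycles between them. Only the two patterns in Table I are needed. They are labeled by $e\in\{0,1\}$ and last $n+e$ cycles. Here $n$ and $n_1$ are large integers, and $t_1=n+e-n_1$.

Table I

SWITCHING PATTERNS OF ONE OSCILLATION.

| Cycles | $0$ | $1,2$ | $3,\dots,t_1-1$ | $t_1$ | $t_1+1,\dots,n+e-1$ |
|---|---|---|---|---|---|
| $e=0$ | modulated | modulated | empty | modulated | full |
| $e=1$ | full | modulated | empty | modulated | full |

Define

$$V=\frac{aDn}{2},\quad r=\frac mV-1,\quad \omega=n_1+1-Dn,\quad \mu=(\eta,\gamma_1,\gamma_2,\theta)=\Big(\frac1V,\ \varepsilon V^2,\ \nu V^3,\ \theta\Big) \tag{5}$$

Then $t_1=2V/D+1+e-\omega$ and $n_1=2V/a-1+\omega$. Introduce $(y,w)$ and $x$ by

$$\xi(0)=-V\Big(2+\frac r2+y\Big),\qquad \dot\xi(0)=V-\frac{3a}{2}+w,\qquad \xi(t_1)=V\Big(x-\frac r2\Big) \tag{6}$$

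Let $F_e(y,w)=(y_+,w_+)$ be the state at time $n+e$, in the same coordinates, when pattern $e$ is *imposed*. That is, the linear flows are composed in the order of Table I, and each modulated width is found from the switching equation, whether or not it lies in $(0,1)$. This definition does not require integer durations, so $D,r,\omega,\mu$ can be treated as independent variables. Throughout, $(y,w,D,r,\omega)$ stays in a compact set with $0<D<1$ and $0<r<2$.

**Analyticity at $\mu=0$.** Near $t=0$ (upper sign) and $t=t_1$ (lower sign), put $X=\eta\xi$ and $U=\dot\xi\mp V$. Then

$$\dot X=\pm1+\eta U,\qquad \dot U=u-D-\gamma_1\eta(\pm1+\eta U)-\gamma_2\eta^2X$$

The switching equation is $X+\theta(\pm1+\eta U)+(1+r)(t-l)=0$. At $\mu=0$, its time derivative is $1+r\pm1>0$. Hence the passages through cycles $0,1,2$ and $t_1$ are analytic in all variables.

On a long run, put $Y=\eta^2\xi$ and use the time $\eta t$. Then

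$$Y''+\eta\gamma_1Y'+\eta\gamma_2Y=u-D,\qquad Y(0)=\eta X,\qquad Y'(0)=\pm1+\eta U$$

The duration is analytic and equals $2/|u-D|+O(\eta)$. At $\eta=0$, the final values of $Y$ and $Y'\pm1$ vanish. Their quotients by $\eta$, which are the final $X$ and $U$, are therefore analytic. So is $F_e$.

**The limit maps.** Put $\gamma_1=\gamma_2=\theta=0$ and let $\eta\to0$. The widths in cycles $l=0,1,2$ tend to $(2+r/2+y-l)/(2+r)$, except that the first equals 1 if $e=1$. Their sum is $3/2+s_e(y)$, where

$$s_0(y)=\frac{3y}{2+r},\qquad s_1(y)=\frac{2y+r/2}{2+r} \tag{7}$$

The width in cycle $t_1$ tends to $1/2-x/r$. On the empty run,

$$\xi(t)=\xi(0)+\big(V+\tfrac32D+w+s_e(y)\big)t-\tfrac12Dt^2+O(1)$$

On the full run, and back to $t_1$,

$$\xi(n+e-t)=-V\big(2+\tfrac r2+y_+\big)-\big(V-\tfrac32a+w_+\big)t+\tfrac12at^2+O(1)$$

Evaluating these at $t=t_1$ and $t=n_1$, respectively, gives the first and third equations below. The second states that $w_+-w$ is the total on-time minus $D(n+e)$.

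$$\begin{aligned}D(x+y+e-\omega)&=2\big(w+s_e(y)\big)\\ w_+&=w+s_e(y)-x/r+\omega-De\\ a(x+y_+-\omega)&=-2w_+\end{aligned} \tag{8}$$

These equations determine $x$, $w_+$ and $y_+$ in turn. The resulting map is affine, with determinant 1.

**Validity of the patterns.** Let $r_0=\min(r/2,\,1-r/2)$. Suppose that the limit quantities satisfy

$$|y|<r_0\ \ (e=0)\quad\text{or}\quad \frac r2<y<1-\frac r2\ \ (e=1),\qquad |x|<r_0,\qquad y_+>\frac r2-1 \tag{9}$$

Then the modulated widths lie in $(0,1)$. For small $\mu$, one has $|\dot z|\le V+O(1)<m$, so $z+mt$ is increasing. Hence cycle $l$ is empty if $z(l)>0$, and full if $z(l+1)+m<0$. In the limit,

$$\frac{z(l)}V=l-2-\frac r2-y\quad(0\le l\le3),\qquad \frac{z(t_1+l)}V=x-\frac r2-l\quad(-1\le l\le2)$$

With $m/V=1+r$, (9) gives $z>0$ at times $3$ and $t_1-1$. It gives $z+m<0$ at times $t_1+2$ and $n+e$, and also at time 1 if $e=1$. Since $\ddot z=u-D+O(\eta)$ on the long runs, $z$ is concave on the empty run and convex on the full run. The inequalities therefore hold at the intermediate times as well. Together with (3), this proves the following.

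**Lemma 1:** *The maps $F_0$ and $F_1$ are analytic in $(y,w,D,r,\omega,\mu)$ for $\mu$ near 0, and reduce to (8) at $\mu=0$. Let $n,n_1$ be integers. On any compact set where (9) holds, and for $\mu$ small enough, the converter follows pattern $e$, so that $F_e$ is the $(n+e)$-th iterate of its sampled-data map. There, the Jacobian determinant of $F_e$ lies in $(0,1)$ if $\varepsilon>0$ and $\theta\ge0$.*

Consider an orbit $(y_{i+1},w_{i+1})=F_{e_i}(y_i,w_i)$ of the limit maps, and let $x_{i+1}$ be the value of $x$ in that step. Eliminating $w$ from (8) gives

$$Px_{i+1}=ay_{i+1}+D(y_i-e_i)+\omega,\qquad P:=\frac{2-r}{r} \tag{10}$$

$$2s_{e_i}(y_i)-y_i+\omega=ax_i+D(x_{i+1}+e_i) \tag{11}$$

For $e_i\equiv0$, eliminating $x$ leaves $y_{i+1}+y_{i-1}=\tau y_i+\text{const}$. The coefficient $\tau$ is the trace of the limit map $F_0$:

$$\tau=2+\frac{8(1-r)}{aD\,r(2+r)} \tag{12}$$

For $r\ne1$, this map has a unique fixed point, at which

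$$y^*=-\frac{(2+r)\omega}{4},\qquad x^*=\frac{r\omega}{4} \tag{13}$$

## IV. MANY STABLE SUBHARMONIC SOLUTIONS: CASE $r>1$

Fix $D$. Given a large $m$, consider every integer $n$ for which $1+aD/4\le r\le1+3aD/4$, that is,

$$\frac{8m}{aD(8+3aD)}\le n\le\frac{8m}{aD(8+aD)} \tag{14}$$

For each such $n$, choose $n_1$ so that $|\omega|\le1/2$. Since $r\le19/16$, one has $r_0\ge52/128$, while (13) gives $|y^*|\le51/128$ and $|x^*|\le19/128$. Thus (9) holds with a uniform margin.

Since $3<r(2+r)<4$, (12) gives $0<\tau<3/2$. By Lemma 1 and the implicit function theorem, the fixed point persists for small $\mu$, uniformly in $(r,\omega)$, and its poles remain nonreal. Their product is less than 1 when $\varepsilon>0$, so the fixed point is stable. Its pattern shows that its least period is $n$.

Here $m/3\le V\le m/2$, so $\mu$ is small when $1/m$, $\varepsilon m^2$, $\nu m^3$ and $\theta$ are small. The interval (14) has length

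$$\frac{16m}{(8+aD)(8+3aD)}\ge\frac{256}{1155}\,m$$

It therefore contains at least $m/5$ integers if $m\ge50$. This leads to the next theorem.

**Theorem 2:** *For every $D\in(0,1)$, there are $m_0,c>0$ with the following property. Suppose that*

$$m\ge m_0,\qquad 0<\varepsilon m^2\le c,\qquad 0<\nu m^3\le c,\qquad 0\le\theta\le c$$

*Then the conclusions of Theorem 1 hold, and the converter also has a stable solution of least period $nT$ for every integer $n$ in (14). There are at least $m/5$ such solutions.*

*In particular, fix $L,C,R$ and let $R_c=0$. For all small $T$, the gain given by $m=\sqrt{cRC/T}$ yields at least $\frac15\sqrt{cRC/T}$ coexisting stable periodic solutions.*

The last statement holds because $\varepsilon m^2=c$ and $\nu m^3=O(T^{1/2})$ for this gain.

*Remarks:*

(a) By (12), the limit poles of the period-$nT$ solution reach 1 at $r=1$. This is the closed-form condition $m=nD(1-D)$.

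(b) Within the range of the theorem, lowering the gain increases both the gain margin and the guaranteed number of other attractors.

**Example.** Such solutions already occur at moderate $m$. Let $D=1/2$, $m=30143/6000\approx5.02$ and $\varepsilon=\nu=\theta=0$. Start from $\xi=-2092/375$ and $\dot\xi=1.7495$. Direct integration gives the duty cycles $0.8,\,0.5,\,0.2$, then eight zeros, then $0.5$, then eight ones, after which the state repeats exactly. The four values of $\kappa$ are approximately $7.173$, $7.323$, $7.173$ and $3.023$. By (3), the trace of the monodromy matrix is approximately $0.206$. Hence, for all small $\varepsilon,\nu>0$ and $\theta\ge0$, a stable $20T$-periodic solution coexists with a nominal solution whose gain margin exceeds 5. □

## V. A HOMOCLINIC SEGMENT OF THE LIMIT MAPS: CASE $r<1$

In this section, $\mu=0$ and $2/3\le r<1$. By (12), the fixed point of $F_0$ is a saddle with poles $\lambda\in(0,1)$ and $1/\lambda$, where

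$$aD\,\frac{(1-\lambda)^2}{\lambda}=\frac{8(1-r)}{r(2+r)} \tag{15}$$

An orbit is sought that leaves the saddle, uses pattern 1 once (at $i=0$), and returns to the saddle.

**The splitting function.** Let $b_-=a+D\lambda$ and $b_+=D+a\lambda$. The unstable line is a graph $w=w^u(y)$. By (10), the backward orbit of its point with $y_0=y$ satisfies

$$y_i-y^*=\lambda^{-i}(y-y^*),\qquad P(x_i-x^*)=b_-\lambda^{-i}(y-y^*),\qquad i\le0 \tag{16}$$

From (8), $F_1(y,w)=F_0\big(y-1,\ w+s_1(y)-s_0(y-1)-D\big)$, with the same $x$. Hence the preimage of the stable line under $F_1$ is a graph $w=w^s(y)$, whose forward orbits satisfy

$$y_i-y^*=\lambda^{i}(y-1-y^*),\qquad P(x_i-x^*)=b_+\lambda^{i-1}(y-1-y^*),\qquad i\ge1 \tag{17}$$

Define $\Delta=2(w^u-w^s)$. Its zeros are homoclinic orbits. The third equation of (8) gives $w^u$ and the first gives $w^s$, so

$$\begin{aligned}\Delta&=2s_1(y)-y+\omega-ax_0-D(x_1+1)\\&=\beta\,(y-y^*)+\frac\omega2+\frac{r}{2+r}-D+\frac{Db_+}{P}\end{aligned} \tag{18}$$

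where

$$\beta=\frac{2-r}{2+r}-\frac{ab_-+Db_+}{P}=\frac2P\left(aD(1-\lambda)-\frac{3r-2}{r(2+r)}\right) \tag{19}$$

**Coincidence of the two lines.** On $(2/3,1)$, both $\lambda$ and $(3r-2)/(r(2+r))$ have positive derivatives in $r$. The bracket in (19) is positive at $r=2/3$. It is negative near $r=1$, where $\lambda\to1$. Thus $\beta$ has a unique zero $r^*(D)\in(2/3,1)$. At this zero $\beta_r<0$, so $r^*$ is analytic in $D$.

At $r=r^*$, (15) and (19) give

$$\lambda=\frac{3r-2}{6-5r},\qquad aD\Big(\frac1\lambda-\lambda\Big)=\frac{4-2r}{r(2+r)}>\frac23 \tag{20}$$

Since $aD\le1/4$, it follows that $\lambda<1/3$. Using $\beta=0$ and $ab_--Db_+=a-D$, (18) becomes

$$\Delta=\frac{\omega-\omega^*}{2},\qquad \omega^*(D)=\frac{2(D-a)(1-r)}{2-r} \tag{21}$$

At $(r,\omega)=(r^*,\omega^*)$, the two lines coincide.

**Validity of the patterns.** Take $(r,\omega)=(r^*,\omega^*)$ and $y=1/2$. Then $r/2<y_0<1-r/2$. For (9), it remains to show that $|y_i|<r/2$ for $i\ne0$ and $|x_i|<r/2$ for all $i$. From (13),

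$$y^*=(a-D)h,\qquad h:=\frac{(2+r)(1-r)}{2(2-r)}<\frac13,\qquad |Px^*|=|a-D|\,\frac{1-r}{2}$$

The bound on $h$ is equivalent to $(3r-2)(r+1)>0$.

For $i\ne0$, (16) and (17) give $|y_i|\le(1-\lambda)h+\lambda/2$. This suffices, because by (20)

$$\frac r2-(1-\lambda)h-\frac\lambda2=\frac{(1-r)(3r-2)(r+6)}{2(6-5r)(2-r)}>0$$

Next, $b_-(1/2-y^*)\le1/2$. If $a\ge D$, this follows from $y^*\ge0$ and $b_-<1$. If $\sigma:=D-a>0$, then $\lambda<1/3$ and $h<1/3$ give

$$b_-\Big(\frac12-y^*\Big)\le\frac{2-\sigma}{3}\cdot\frac{3+2\sigma}{6}<\frac12$$

Exchanging $a$ and $D$ gives $b_+(1/2+y^*)\le1/2$. Hence, for all $i$,

$$|Px_i|\le|Px^*|+\frac12<1-\frac r2=\frac{Pr}{2}$$

All these bounds are uniform in $i$. The result is summarized as follows.

**Lemma 2:** *Let $D\in(0,1)$, $\mu=0$ and $(r,\omega)=(r^*,\omega^*)$. Then, for all $y$,*

$$\Delta=0,\qquad \Delta_\omega=\tfrac12,\qquad \Delta_{y\omega}=0,\qquad \Delta_{yr}=\beta_r\ne0$$

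*For $y$ near $1/2$, the homoclinic orbit (16)–(17) and the saddle satisfy (9) with a uniform margin.*

## VI. HOMOCLINIC TANGENCY AND INFINITELY MANY STABLE SOLUTIONS

Compact arcs of stable and unstable manifolds depend smoothly on parameters. By Lemma 1, $w^u$, $w^s$ and $\Delta$ therefore extend smoothly to small $\mu$. By Lemma 2, the patterns remain valid for $y$ near $1/2$ and $(r,\omega)$ near $(r^*,\omega^*)$. Until the last step, let $\gamma_1=\gamma_2=\theta=0$ and $\eta>0$, so that $\ddot\xi=u-D$ and $z=\xi$.

**An exact curvature formula.** Consider a family of trajectories with a fixed pattern, parametrized by $y$. Let $\delta$ denote $\partial/\partial y$ at fixed time. The clock instants do not depend on $y$. Hence $\delta\xi$ and $\delta^2\xi$ are affine in $t$ between modulated turn-offs, and

$$W=\delta\xi\,\delta^2\dot\xi-\delta\dot\xi\,\delta^2\xi$$

is constant there.

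At a modulated turn-off time $t_o$, let $\zeta=\delta t_o$, and let $Z$ be the value of $\delta\dot\xi$ just before $t_o$. Differentiating $\xi(t_o)+mt_o=\text{const}$ twice gives

$$\delta\xi+\kappa\zeta=0,\qquad \delta^2\xi+2Z\zeta+a\zeta^2+\kappa\,\delta\zeta=0$$

The turn-off subtracts $(t-t_o)^2/2$ from $\xi$. Thus $\delta\xi$, $\delta\dot\xi$, $\delta^2\xi$ and $\delta^2\dot\xi$ jump by $0$, $\zeta$, $-\zeta^2$ and $\delta\zeta$, respectively. The jump of $W$ is

$$-\zeta(\kappa\,\delta\zeta+\delta^2\xi)+Z\zeta^2+\zeta^3=3Z\zeta^2+(1+a)\zeta^3$$

Apply this to the backward trajectories from $(y,w^u(y))$ and the forward trajectories from $(y,w^s(y))$. Their first and second $y$-derivatives decay geometrically, so $W\to0$ at both ends. At $t=0$, (6) gives $W=-Vw^u_{yy}$ and $W=-Vw^s_{yy}$, respectively. At a point where $\Delta=\Delta_y=0$, the two families have the same first variation at $t=0$. Summing the jumps then gives

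$$\Delta_{yy}=-2\eta\,\Gamma,\qquad \Gamma=\sum\big(3Z\zeta^2+(1+a)\zeta^3\big) \tag{22}$$

The sum runs over all modulated cycles of the homoclinic orbit, and each $Z$ is the sum of all earlier $\zeta$.

**The curvature is nonzero.** Let $\eta\to0$ and $(r,\omega)\to(r^*,\omega^*)$. The geometric decay is uniform, so $\Gamma$ tends to the value $\Gamma_0(D)$ computed from the limit widths of Section III. By (16) and (17), the limit values of $\zeta$ are as follows, in order of time. For each $i\in\mathbb Z$, there is one value

$$\zeta=-\frac{a\lambda^{|i|}+D\lambda^{|i-1|}}{2-r}$$

followed by three values (two if $i=0$) equal to

$$\zeta=\frac{\lambda^{|i|}}{2+r}$$

Thus $\Gamma_0$ is a sum of geometric series. It is independent of $y$ and analytic in $D\in(0,1)$.

As $D\to0$, (19) and (20) give $r^*\to2/3$ and $\lambda\to0$. Only the values $\zeta=-3/4,\ 3/8,\ 3/8$ survive, with $Z=0,\ -3/4,\ -3/8$. Therefore

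$$\lim_{D\to0}\Gamma_0(D)=-\frac{243}{512}-\frac{324}{512}=-\frac{567}{512}\neq0$$

Hence the zeros of $\Gamma_0$ in $(0,1)$ are isolated.

**A window of tangencies.** Fix $D_0$ with $\Gamma_0(D_0)\ne0$. By Lemma 2, $\Delta_r$ at the limit parameters is a nonconstant affine function of $y$. Choose a nondegenerate compact interval $\mathcal I$ close to $1/2$ on which $\Delta_r\ne0$, and let $D$ range over a sufficiently small open interval $\mathcal U$ around $D_0$.

At the limit parameters, the Jacobian determinant of $(\Delta,\Delta_y)$ with respect to $(\omega,r)$ is $\beta_r/2\ne0$. For $y\in\mathcal I$, $D\in\mathcal U$ and small $\eta$, the equations $\Delta=\Delta_y=0$ therefore have a smooth solution

$$r=\hat r(y,D,\eta)=r^*(D)+O(\eta),\qquad \omega=\hat\omega(y,D,\eta)=\omega^*(D)+O(\eta)$$

For small $\eta>0$, each of these tangencies has $\Delta_r\ne0$ and, by (22), $\Delta_{yy}\ne0$. Differentiating $\Delta=\Delta_y=0$ along the solution gives

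$$\hat\omega_y=\frac{\Delta_r\Delta_{yy}}{\Delta_\omega\Delta_{yr}-\Delta_r\Delta_{y\omega}},\qquad\text{so that}\qquad |\hat\omega_y|\ge c_1\eta \tag{23}$$

for some $c_1>0$. The tangencies thus fill a window of $\omega$ whose width is at least a constant times $\eta$.

**Integer cycle counts.** In an actual converter, $\omega$ is not free. Let $\mathcal D_n$ be the set of $D\in\mathcal U$ such that

$$n_1+1-Dn=\hat\omega\big(y,D,\tfrac{2}{aDn}\big) \tag{24}$$

for some integer $n_1$ and some interior point $y$ of $\mathcal I$. By (23), $\mathcal D_n$ is open. It is now shown that, for every large $n_0$, the union of the sets $\mathcal D_n$ with $n\ge n_0$ has full measure in $\mathcal U$.

Let $D_1\in\mathcal U$ be irrational. Take a reduced fraction $p/q$ with $|D_1-p/q|<q^{-2}$ and $q$ large. For $q\le n<2q$, the numbers $np/q$ run through all multiples of $1/q$ modulo 1, and $|nD_1-np/q|<2/q$. Hence some such $n$ and some integer $n_1$ satisfy

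$$|n_1+1-nD_1-\omega^*(D_1)|\le3/q$$

Let $g(D)$ be the left side of (24) minus the right side, with $y$ the midpoint of $\mathcal I$. Then $g(D_1)=O(1/n)$ and $g'=-n+O(1)$. So $g$ has a zero $D_2$ with $|D_2-D_1|=O(n^{-2})$. By (23), $\mathcal D_n$ contains an interval of radius $c_2n^{-2}$ around $D_2$, where $c_2>0$ is independent of $n$.

Since $q$ can be arbitrarily large, $D_1$ is not a density point of the complement of the union. By the Lebesgue density theorem, that complement has measure zero in $\mathcal U$.

Given $M\ge1$, choose $n_0$ so large that $m=(1+r)aDn/2>M$ for $n\ge n_0$. Countably many intervals $\mathcal U$ cover the set where $\Gamma_0\ne0$. Taking the union gives an open set $\mathcal D\subset(0,1)$ of full measure.

**Restoring the damping.** The following known result is used.

*Unfolding of a tangency.* Let $F_m$ be a $C^\infty$ family of planar diffeomorphisms, defined on a neighborhood $\mathcal N$ of the closure of a homoclinic orbit of $F_{m_*}$. Let the saddle have multipliers $0<\lambda_s<1<\lambda_u$ with $\lambda_s\lambda_u<1$, and no resonance up to the finite order required for Sternberg's $C^4$ linearization. Suppose that the tangency is quadratic and unfolds with nonzero speed in $m$. Then:

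- Arbitrarily near $m_*$, there is an open interval in which values of $m$ with such a tangency in $\mathcal N$ are dense. For a residual subset of that interval, $F_m$ has infinitely many hyperbolic periodic sinks in $\mathcal N$ [14], [15], [16], [17].
- Every neighborhood of $m_*$ contains SNB values of periodic orbits in $\mathcal N$ [13], [16]. It also contains a set of positive measure for which $F_m$ has a Hénon-like strange attractor in $\mathcal N$ [18].

Fix $D\in\mathcal D$ and integers $n,n_1$ satisfying (24). Now $\eta$ and $\omega$ are fixed, and $r$ is an affine function of $m$. At the tangency, the Jacobian determinant of $(\Delta,\Delta_y)$ with respect to $(r,y)$ is $\Delta_r\Delta_{yy}\ne0$. For all small $(\varepsilon,\nu,\theta)$, the tangency therefore persists at some $m_*>M$. It remains quadratic, unfolds with nonzero speed, and follows the same patterns.

Define $F_m$ as $F_1$ near the point $i=0$ of the orbit, and as $F_0$ near the other points and the saddle. This map is a local diffeomorphism that sends the closure of the orbit bijectively onto itself. It is thus a diffeomorphism on a neighborhood $\mathcal N$ of that closure.

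By Lemma 1, $\lambda_s\lambda_u<1$ when $\varepsilon>0$ and $\theta\geq0$. As $(\varepsilon,\nu,\theta)\to0$, the ratio $|\log\lambda_s|/\log\lambda_u$ tends to 1 from above. This excludes all resonances up to any fixed order. The known result now applies, and its second part applies at each of the dense tangency values.

Near each point of $\mathcal N$, $F_m$ is an iterate of the sampled-data map. Its sinks, SNBs and attractors are therefore those of the converter. One periodic solution can contain only finitely many orbits of $F_m$, so infinitely many sinks give infinitely many distinct solutions. This proves the main theorem.

**Theorem 3:** *For every $M\ge1$, there is an open set $\mathcal D\subset(0,1)$ of full Lebesgue measure with the following property. For each $D\in\mathcal D$, there is $c>0$ such that, whenever $0<\varepsilon,\nu\le c$ and $0\le\theta\le c$, there is a nonempty open interval $J\subset(M,\infty)$ for which:*

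1) *for every $m\in J$, the S-plot is negative, and the $T$-periodic solution is unique and stable, with gain margin greater than $M$;*
2) *the values of $m$ at which some periodic solution undergoes an SNB are dense in $J$;*
3) *for a residual set of $m\in J$, the converter has infinitely many coexisting stable periodic solutions; and*
4) *for a set of $m\in J$ of positive measure, the converter has a Hénon-like strange attractor.*

*In particular, for $D\in\mathcal D$, this holds for every power stage $L,C,R$ with $R_c=0$ and every sufficiently small $T$.*

*Remarks:*

(a) The latch plays no role. Along all the solutions constructed, $z+mt$ is increasing, so a plain comparator gives the same solutions.

(b) For a fixed power stage with $R_c=0$, continuous conduction is automatic for small $T$. One has $v_o=v_r+\nu v_s\xi$ and inductor current $i_L=v_o/R+v_sT\dot\xi/L$, with $\xi=O(m^2)$, $\dot\xi=O(m)$ and $m=O(T^{-1/2})$. Hence $i_L\to v_r/R>0$, and Theorems 2 and 3 still give their attractors when the rectifier is a diode.

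(c) The constants and the length of $J$ are not estimated, and the basins in Theorem 3 may be very small. The residual set is not claimed to have positive measure. By contrast, the solutions of Theorem 2 exist throughout the stated parameter range.

## VII. CONCLUSION

Large oscillations of a fast-switching buck converter are governed, in a limit, by the closed-form return maps (8). One fixed-point formula (13) gives both a long sequence of stable subharmonic solutions and a saddle with a homoclinic segment. The exact formula (22) shows that the modulator bends this segment into a quadratic tangency.

For proportional VMC with small ESR, the three questions of Section I have these answers:

1) No bound exists. At every conversion ratio, suitable gains give at least a constant times $\sqrt{RC/T}$ stable solutions as $T\to0$, while the gain margin tends to infinity.
2) At almost every conversion ratio, every power stage switched fast enough has infinitely many stable periodic solutions for a residual set of gains in some interval.
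3) In that interval, the SNB values are dense. The critical condition of [1] remains exact for $T$-periodic solutions, but no finite list of critical gains accounts for all periods.

Whether Theorem 3 holds at every conversion ratio is not settled here. Compensators with integral action add a slow third state and are not covered.

## REFERENCES

[1] C.-C. Fang, "Closed-form critical conditions of saddle-node bifurcations for buck converters," arXiv:1204.3989, 2012.

[2] C.-C. Fang, "Closed-form critical conditions of subharmonic oscillations for buck converters," arXiv:1203.5612, 2012.

[3] C.-C. Fang, "Using Nyquist or Nyquist-like plot to predict three typical instabilities in DC-DC converters," arXiv:1204.1815, 2012.

[4] J. H. B. Deane and D. C. Hamill, "Instability, subharmonics, and chaos in power electronic systems," *IEEE Trans. Power Electron.*, vol. 5, pp. 260–268, 1990.

[5] E. Fossas and G. Olivar, "Study of chaos in the buck converter," *IEEE Trans. Circuits Syst. I*, vol. 43, pp. 13–25, 1996.

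[6] S. Banerjee, "Coexisting attractors, chaotic saddles, and fractal basins in a power electronic circuit," *IEEE Trans. Circuits Syst. I*, vol. 44, pp. 847–849, 1997.

[7] Z. T. Zhusubaliyev and E. Mosekilde, "Multistability and hidden attractors in a multilevel DC/DC converter," *Math. Comput. Simul.*, vol. 109, pp. 32–45, 2015.

[8] M. di Bernardo, C. J. Budd, and A. R. Champneys, "Grazing, skipping and sliding: analysis of the non-smooth dynamics of the DC/DC buck converter," *Nonlinearity*, vol. 11, pp. 859–890, 1998.

[9] D. J. W. Simpson, "Scaling laws for large numbers of coexisting attracting periodic solutions in the border-collision normal form," arXiv:1403.4678, 2014.

[10] A. N. Churilov, "An LMI approach to stability analysis of PWM DC-DC buck converters," arXiv:math/0610664, 2006.

[11] U. Feudel, C. Grebogi, B. R. Hunt, and J. A. Yorke, "Map with more than 100 coexisting low-period periodic attractors," *Phys. Rev. E*, vol. 54, pp. 71–81, 1996.

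[12] S. Bullett, "Invariant circles for the piecewise linear standard map," *Commun. Math. Phys.*, vol. 107, pp. 241–262, 1986.

[13] N. K. Gavrilov and L. P. Shilnikov, "On three-dimensional dynamical systems close to systems with a structurally unstable homoclinic curve, I, II," *Math. USSR Sb.*, vol. 17, pp. 467–485, 1972, and vol. 19, pp. 139–156, 1973.

[14] S. E. Newhouse, "The abundance of wild hyperbolic sets and non-smooth stable sets for diffeomorphisms," *Publ. Math. IHÉS*, vol. 50, pp. 101–151, 1979.

[15] C. Robinson, "Bifurcation to infinitely many sinks," *Commun. Math. Phys.*, vol. 90, pp. 433–459, 1983.

[16] J. Palis and F. Takens, *Hyperbolicity and Sensitive Chaotic Dynamics at Homoclinic Bifurcations*. Cambridge University Press, 1993.

[17] S. V. Gonchenko, D. V. Turaev, and L. P. Shilnikov, "On the existence of Newhouse domains in a neighborhood of systems with a structurally unstable Poincaré homoclinic curve (the higher-dimensional case)," *Russian Acad. Sci. Dokl. Math.*, vol. 47, pp. 268–273, 1993.

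[18] L. Mora and M. Viana, "Abundance of strange attractors," *Acta Math.*, vol. 171, pp. 1–71, 1993.
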